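# The Price of Compression-aware Training: Tight Bounds on the Radius of the Feasible Region

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression-aware training seeks one network that can be pruned to many sizes without retraining. Zimmer, Spiegel and Pokutta approach it by confining each layer to a group-$k$-support norm ball of radius $\tau$. We determine what these feasible regions can achieve under any optimizer.

Consider fully connected ReLU networks with $L\ge2$ hidden layers of width $n$, free biases and no normalization layers, and any smooth non-affine target on a cube. Require that the network pruned to each width $s$ be as accurate as the best network of width $s/\Gamma$. If $\Gamma$ and $n/\Gamma$ exceed a constant, the least radius that allows this satisfies
$$\tau^2=\Theta\Big(\frac{\log n}{\log\Gamma}+\Big(\frac{n}{\Gamma k}\Big)^{L/(L+1)}\Big),$$
with constants depending on the target and on $L$. For constant $\Gamma$ and $k$ proportional to $n$, a constant radius thus serves any one width, while serving all widths needs $\tau^2=\Theta(\log n)$. For such $k$ we also find the order of the radius for every slower polynomial error rate. We further prove a sharp path-norm bound for arbitrary ReLU architectures, and show that the logarithmic cost is absent for low-rank decomposition, or when the output may be rescaled after pruning.

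## 1 Introduction

A neural network is often needed at several sizes. One can train a separate model for each size, or prune a large model and retrain it each time. *Compression-aware* training tries to avoid both costs: it produces a single model whose pruned versions are accurate as they are.

Zimmer, Spiegel and Pokutta (2022) pursue this goal through constrained optimization. They place each layer in a group-$k$-support norm ball to prepare it for filter pruning, or in a spectral-$k$-support norm ball to prepare it for low-rank decomposition, and train with Stochastic Frank-Wolfe (SFW). The resulting networks tolerate a wide range of compression ratios. Their theorem concerns convergence to stationarity, which leaves open how robust a point of the feasible region can be. The answer limits every improvement of the optimizer, the learning rate or the pruning criterion.

We answer this question up to constant factors for regression with deep ReLU networks. The main obstruction is that compression levels cannot share weight norm. The neurons that suffice at a small width create too few linear pieces to supply the curvature needed at a much larger width. The additional neurons must supply almost all of it again, and this takes a fixed amount of norm at every level.

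**Contributions.** For every smooth non-affine target we prove the following.

1. For fully connected networks with $L\ge2$ hidden layers, we determine the radius at which one network competes with retraining at all widths (Theorem 4.1). The lower bound holds for every ranking of the neurons. The upper bound uses magnitude pruning.
2. We show that the feasible region has effective width $k\tau^{2+2/L}$, once $\tau$ exceeds a constant (Theorem 4.2). Further neurons improve the best error by at most a constant factor.
3. For $L\ge2$ and $k$ proportional to $n$, we determine the radius needed for every suboptimal polynomial rate (Theorem 4.3). It is an explicit power of $\log\log n$.
4. For arbitrary ReLU architectures and nested masks, we show that each well-separated compression level costs a fixed amount of path norm (Theorem 4.4). The constant is sharp for a quadratic target.
5. We show that the logarithmic cost does not arise for low-rank decomposition, and that one scalar recalibration per width removes it for pruning (Propositions 4.5 and 4.6).

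**Related Work.** The $k$-support norm and its group and spectral versions are due to Argyriou et al. (2012), Rao et al. (2017) and McDonald et al. (2016). Pokutta et al. (2020) and Miao et al. (2022) use SFW with sparse polytopes. Yu et al. (2019) and Cai et al. (2020) train nested subnetworks directly.

Compression guarantees such as those of El Cheairi et al. (2025) and Wang et al. (2026) treat one target size at a time. The lower bound of Ferré et al. (2026) concerns neuron pruning of random shallow networks. The closest result on many sizes at once is by Zaccone et al. (2026), who show for linear models that nested low-rank training recovers the optimum at every rank. Rawson (2022) analyzes the benefit of rescaling after pruning under concentration assumptions on the parameters. We know of no earlier bound on the norm that a network needs in order to be prunable to many sizes.

Our main lemma interpolates between two known principles. One is the counting of linear pieces (Telgarsky, 2016; Yarotsky, 2017; Safran and Shamir, 2017). The other is that weight norms control second-order variation independently of depth (see Neumayer et al., 2022; Nakhleh and Nowak, 2026). Neither distinguishes a nested family from separately trained networks. Path weights are used as in Neyshabur et al. (2015) and Barron and Klusowski (2019). Our approximating networks build on the refinement of interpolants by Yarotsky (2017) and Lu et al. (2021), and on Fourier ridge expansions (Barron, 1993; Bresler and Nagaraj, 2020).

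**Outline.** Section 2 fixes the setting. Section 3 presents the tools, Section 4 the results, and Section 5 their scope. Proofs are in the appendix.

## 2 Preliminaries

The target $f$ is the restriction to $[0,1]^d$ of a $C^\infty$ function on $\mathbb R^d$, and it is not affine. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $f$, $d$ and $L$ unless stated otherwise. We write $\sigma(t)=\max\{t,0\}$, and $W[i]$ denotes row $i$ of a matrix $W$.

**Networks and feasible regions.** A network $\theta$ with $L$ hidden layers of width $n$ computes
$$z_0=x,\qquad z_\ell=\sigma(W_\ell z_{\ell-1}+b_\ell)\in\mathbb R^n,\qquad F_\theta(x)=W_{L+1}z_L+b_{L+1}\in\mathbb R .$$
Its error is $\operatorname{err}(\theta)=\|F_\theta-f\|_{L^2([0,1]^d)}$. Neurons, that is, rows, play the role of filters.

The group-$k$-support norm $\|\cdot\|_{(k)}$ has as its unit ball the convex hull of the matrices with at most $k$ non-zero rows and Frobenius norm at most one. If $W$ has at most $H$ non-zero rows, then
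$$\max\Big\{\|W\|_F,\ k^{-1/2}\sum_i\|W[i]\|_2\Big\}\le\|W\|_{(k)}\le\sqrt{\lceil H/k\rceil}\,\|W\|_F .\tag{1}$$
The left inequality is checked on the generating matrices. The right one follows by splitting the rows into batches of $k$.

We call $\theta$ *$(k,\tau)$-feasible* if $\|W_\ell\|_{(k)}\le\tau$ for all $\ell\le L+1$. Biases are unconstrained. We assume $n\ge2$ and $1\le k\le n$.

Multiplying each $W_\ell$ by $a_\ell>0$ and each $b_\ell$ by $a_1\cdots a_\ell$ multiplies the output by $a_1\cdots a_{L+1}$, both before and after pruning. We call this *rescaling the layers*. It shows that different radii for different layers matter only through their geometric mean.

**Pruning without retraining.** A pruning criterion ranks the neurons of each hidden layer, and we number them in that order. The pruned network $\theta^{[s]}$ keeps the first $s$ neurons of every hidden layer. We call $\theta$ *magnitude-ranked* if $\|W_\ell[i]\|_1$ is non-increasing in $i$ for each $\ell\le L$. This is the criterion of Li et al. (2017), which Zimmer et al. use, with ties broken by index.

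Let $E_s$ be the infimum of the error over all networks with $L$ hidden layers of width $s$, with no constraint on the weights. No retraining can do better. We say that $\theta$ has *overhead* $\Gamma$ if
$$\operatorname{err}(\theta^{[s]})\le E_{\lfloor s/\Gamma\rfloor}\qquad\text{for all integers }s\in[\Gamma,n].$$

**Paths.** A *general network* is a finite directed acyclic graph with $d$ input nodes, hidden ReLU nodes with biases, and one affine output node. This includes convolutions and skip connections. A *path* $\pi$ runs from an input to the output. Let $w_\pi$ be the product of the absolute values of its weights and $|\pi|$ its number of ReLU nodes. The *path norm* is $P(\theta)=\sum_\pi w_\pi$. For layered networks of any widths,
$$P(\theta)=|W_{L+1}|\cdots|W_1|\mathbf 1\le\sqrt d\,\prod_{\ell=1}^{L+1}\|W_\ell\|_F .\tag{2}$$
For a set $\Lambda$ of paths we put $K(\Lambda)=\sum_{\pi\in\Lambda}3^{|\pi|}$.

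## 3 Methodology: Charging Curvature to Paths

### 3.1 Curvature needs many paths

Along a line, a ReLU network is piecewise linear, and its curvature consists of jumps of the slope. A few paths, however heavy, account for only a few jumps.

**Lemma 3.1.** *Let $g(t)=F_\theta(x_0+te)$, $0\le t\le T$, where $\theta$ is a general network and $\|e\|_\infty\le1$. For every set $\Lambda$ of paths there is a set $Z$ of at most $K(\Lambda)$ points such that, outside $Z$, the upward jumps of $g'$ sum to at most $\sum_{\pi\notin\Lambda}w_\pi$. The same holds for the downward jumps.*

The curvature of a smooth target is not concentrated at a few points. The remaining paths must therefore carry it.

**Lemma 3.2.** *There are $\kappa,C>0$, depending only on $f$, such that for every general network $\theta$ and every set $\Lambda$ of its paths,*
$$\sum_{\pi\notin\Lambda}w_\pi\ \ge\ \kappa-C\big((K(\Lambda)+1)^2\operatorname{err}(\theta)\big)^{1/3}.$$
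*For $f(x)=x_1^2/2$ one can take $\kappa=1$.*

With $L$ hidden layers we have $K(\Lambda)=3^L|\Lambda|$. Hence there is $c_0>0$ such that
$$(|\Lambda|+1)\sqrt{\operatorname{err}(\theta)}\le c_0\quad\Longrightarrow\quad\sum_{\pi\notin\Lambda}w_\pi\ge\kappa/2 .\tag{3}$$
Each lower bound in Section 4 comes from a different choice of $\Lambda$.

### 3.2 Switching between networks

For the upper bounds we need accurate networks with evenly spread weights. We call them *modules*.

**Lemma 3.3.** *For $L\ge1$ and $H\ge2$ there is a network $\Phi_H$ with $L$ hidden layers of width $H$ and zero output bias such that:*

1. *its uniform error is $O(H^{-2L})$;*
2. *all rows of $W_1,\dots,W_L$ have $\ell_1$-norm one, and all entries of $W_2,\dots,W_{L+1}$ are $O(1/H)$;*
3. *the last neuron of each hidden layer has only zero outgoing weights.*

If $\Lambda$ contains all $ds^L$ paths of a network of width $s$, the hypothesis of (3) must fail. Together with Lemma 3.3, this fixes our benchmark:
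$$E_s\asymp s^{-2L}.\tag{4}$$

Now place modules of widths $H_1,\dots,H_m$, possibly with rescaled layers, side by side in this order, and add their outputs. Put $S_j=H_1+\dots+H_j$, and pad with zero neurons to width $n\ge S_m$. The unused neurons of property 3 can detect how far this network has been pruned.

**Lemma 3.4.** *Let $L\ge2$ and $\eta>0$. By changing biases, and changing each entry of $W_L$ by at most $\eta$, one can achieve the following for all $s\le n$. The network pruned to width $s$ is uniformly within $\eta$ of module $j$, where $j$ is the largest index with $S_j\le s$, and within $\eta$ of zero if $s<S_1$. The change preserves magnitude ranking.*

## 4 Theoretical Results

### 4.1 The cost of awareness: Neuron Pruning

**Theorem 4.1.** *Let $L\ge2$. There is a constant $\Gamma_0$ such that the following holds whenever $\Gamma_0\le\Gamma\le n/\Gamma_0$. Put*
$$R=\frac{\log n}{\log\Gamma}+\Big(\frac n{\Gamma k}\Big)^{L/(L+1)}.$$

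*(a) If a $(k,\tau)$-feasible network of width $n$ has overhead $\Gamma$ under some ranking, then $\tau^2\gtrsim R$.*

*(b) Some magnitude-ranked $(k,\tau)$-feasible network of width $n$ has overhead $\Gamma$ and $\tau^2\lesssim R$.*

Zimmer et al. take $k$ to be a fixed fraction of the width. In that regime a constant radius attains the rate (4) at any one width, by Theorem 4.2 below. Constant overhead at all widths needs $\tau^2\asymp\log n$. Up to a constant, this is the weight decay cost of an ensemble with a separate network for each dyadic width. Within the range of the theorem, a fixed radius forces a polynomial overhead $\Gamma\ge n^{c/\tau^2}$.

The logarithmic term uses only $\|W_\ell\|_F\le\tau$. It therefore applies to neuron pruning under spectral-$k$-support or Euclidean constraints as well. The second term reflects a limit that is present before pruning.

**Theorem 4.2 (Effective width).** *Let $L\ge1$ and let $\tau$ exceed a suitable constant. The infimum of the error over all $(k,\tau)$-feasible networks of width $n$ is*
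$$\asymp\ \min\{n,\ k\tau^{2+2/L}\}^{-2L}.$$

One might hope to keep the radius bounded by accepting a rate slower than (4). This lowers the cost but does not remove it.

**Theorem 4.3 (Slower rates).** *Fix $L\ge2$, $0<\alpha<2L$, $\delta>0$ and a sufficiently large constant $A$. Let $k\ge\delta n$. Let $\tau_*$ be the infimum of the radii for which some $(k,\tau)$-feasible network of width $n$ satisfies $\operatorname{err}(\theta^{[s]})\le As^{-\alpha}$ for all $1\le s\le n$. Then, for large $n$,*
$$\tau_*^{\,2(L+1)}\asymp(\log\log n)^{\lfloor\alpha/2\rfloor+2},$$
*with constants that also depend on $\alpha,\delta,A$. This holds both for arbitrary rankings and for magnitude ranking.*

The exponent counts the weight matrices that need new weights at each compression level.

### 4.2 The cost of awareness: Arbitrary Architectures

The obstruction persists with skip connections, unbounded depth and unstructured pruning.

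**Theorem 4.4.** *Let $\theta_1,\dots,\theta_m$ be obtained from a general network $\theta$ by keeping increasing sets of edges, with biases chosen freely for each $\theta_j$. Let $\Lambda_j$ be the set of paths of $\theta_j$, and let $\Lambda_0=\emptyset$. With $\kappa,C$ from Lemma 3.2,*
$$P(\theta)\ge\kappa m-C\sum_{j=1}^m\big((K(\Lambda_{j-1})+1)^2\operatorname{err}(\theta_j)\big)^{1/3}.$$
*For $f(x)=x_1^2/2$, $\kappa=1$ and every $m$, there are examples with $P(\theta)=m$ in which the sum is arbitrarily small.*

*Moreover, fix any sequence $\varepsilon_s\to0$. Suppose that $\theta$ has nested subnetworks with at most $s$ edges and error at most $\varepsilon_s$, for $s=1,\dots,n$. Then $P(\theta)$ is at least a quantity that depends only on $f$, $(\varepsilon_s)$ and $n$, and that tends to infinity with $n$.*

### 4.3 The cost of awareness: Low-Rank Decomposition

Truncating singular values does not remove neurons, and it behaves differently.

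**Proposition 4.5.** *Let $L\ge1$. For every $n$ there is a network of width $n$ whose weight matrices have nuclear norm $O(1)$ and which has the following property. For all $r\ge1$ and $\beta>0$, replacing every matrix by its rank-$r$ truncated SVD gives error $O(n^{-2L})+O_\beta(r^{-\beta})$.*

The spectral-$k$-support ball of radius $\tau$ is the convex hull of the matrices of rank at most $k$ and Frobenius norm at most $\tau$. It contains the nuclear norm ball of radius $\tau$. Hence a constant radius suffices here, for every $k$.

### 4.4 The impact of recalibration

The lower bounds on the radius use only upper bounds on path weights. They remain valid if each pruned network is repaired by retraining its biases freely and its weights subject to growing in magnitude by at most a fixed factor $D$. In that case $\kappa$ in (3) is replaced by $\kappa D^{-L-1}$. Unbounded rescaling, however, removes the logarithm.

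**Proposition 4.6.** *For the parameters of Theorem 4.1, there is a $(k,\tau)$-feasible network of width $n$ with*
$$\tau^2\lesssim1+\big(n/(\Gamma k)\big)^{L/(L+1)},$$
*together with a ranking and scalars $\mu_s$ with $\mu_n=1$, such that $\|\mu_sF_{\theta^{[s]}}-f\|_{L^2}\le E_{\lfloor s/\Gamma\rfloor}$ for all integers $s\in[\Gamma,n]$.*

In their appendix, Zimmer et al. report a marked gain from recomputing Batch Normalization statistics after pruning. In our model, a rescaling of this kind changes what a bounded feasible region can achieve.

## 5 Discussion and Outlook

We have determined, up to constants, the tradeoff between the radius, the parameter $k$ and the loss against retraining. Pruning to many widths has a cost in norm that no optimizer or ranking can avoid.

The results describe which networks the feasible region contains. They do not say that SFW finds the best ones. They are asymptotic in the width for a fixed target and, apart from Theorem 4.4, a fixed depth. The switching construction uses large biases and at least two hidden layers, and we do not claim tightness without these.

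Our bounds do not contradict the experiments of Zimmer et al., which use recalibration and scale the radius with the norm at initialization. Whether SFW approaches the optimal tradeoff remains open, as does the corresponding question for classification.

## A Appendix

### A.1 Proofs of the curvature bounds

**Proof of Lemma 3.1.** Let $g$ be continuous and piecewise linear on $[a,b]$. For $U\subseteq(a,b)$, let $V^+(g,U)$ and $V^-(g,U)$ be the total sizes of the upward and downward jumps of $g'$ in $U$. Both are subadditive and positively homogeneous in $g$, and $g\mapsto-g$ exchanges them.

Pad the sequence of slopes of $g$ with a zero at each end, and let $\bar V(g)$ be half its total variation. This is a seminorm that vanishes on constants. The padded sequence rises as much as it falls, so $V^\pm\le\bar V$.

*Step 1: one ReLU.* We claim that, for some set $Z_0$ of at most two points,
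$$\bar V(\sigma\circ g)\le\bar V(g),\qquad V^\pm\big(\sigma\circ g,(a,b)\setminus Z_0\big)\le V^\pm\big(g,(a,b)\big).\tag{5}$$
Subdivide so that on each open piece either $g>0$ or $g\le0$. Applying $\sigma$ replaces the slopes on each maximal run of non-positive pieces by zero.

Neither the total rise nor the total fall of a sequence increases when we delete entries, or insert a value that lies between its two neighbors. An interior run is preceded by a negative slope and followed by a positive one. Replacing it by zero is therefore a combination of these operations.

A run at an end of the interval merges with the padding, which amounts to a deletion. This proves the first inequality. For the second, let $Z_0$ consist of the points where the end runs meet the rest of the interval.

*Step 2: induction over the graph.* Let $g_v$ be the output of node $v$ along the segment. For a set $\Lambda$ of paths from the inputs to $v$, let $t_v(\Lambda)$ be the total weight of the other paths from the inputs to $v$. We count $v$ in $|\pi|$ if it is a ReLU node. We construct a set $Z$ with
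$$V^\pm\big(g_v,(0,T)\setminus Z\big)\le t_v(\Lambda),$$
where $Z=\emptyset$ if $\Lambda=\emptyset$, and $|Z|+1\le K(\Lambda)$ otherwise.

An input node has $\bar V\le1$. By (5) and induction, $\bar V(g_v)\le t_v(\emptyset)$ for every $v$. This settles the case $\Lambda=\emptyset$. At an input node, $Z=\emptyset$ always works.

Otherwise split $\Lambda$ according to the last edge $u\to v$ and remove that edge. This gives sets $\Lambda_u$ and, by induction, sets $Z_u$. Put $Z'=\bigcup_uZ_u$. Outside $Z'$, the pre-activation of $v$ satisfies
$$V^\pm\le\sum_u|w_{uv}|\,t_u(\Lambda_u)=t_v(\Lambda).$$
Some $\Lambda_u$ is non-empty, so $|Z'|+1\le\sum_uK(\Lambda_u)$.

At the output node take $Z=Z'$. At a ReLU node apply (5) on each of the $|Z'|+1$ intervals cut out by $Z'$, and add the resulting points to $Z'$. Then $|Z|+1\le3(|Z'|+1)\le K(\Lambda)$. ∎

**Proof of Lemma 3.2.** Write $\varepsilon=\operatorname{err}(\theta)$ and $K=K(\Lambda)$. Since $f$ is not affine, $\partial_e^2f\ne0$ at some interior point, for some $e$ with $\|e\|_\infty=1$. So the cube contains a cylinder of segments $\{x_0+te:0\le t\le T\}$ on each of which $\phi(t)=f(x_0+te)$ satisfies
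$$|\phi'(T)-\phi'(0)|\ge\kappa>0 .$$
For $x_1^2/2$ take the whole cube, $e=e_1$ and $\kappa=1$. By Fubini and Cauchy–Schwarz, on one of these segments the restriction $g$ of the network satisfies $\|g-\phi\|_{L^1}\le C\varepsilon$.

Take $Z$ from Lemma 3.1 and let $\delta>0$. Consider the indicator of the points of $[0,T]$ at distance more than $2\delta$ from $Z\cup\{0,T\}$. Let $\chi$ be its convolution with a standard mollifier supported in $[-\delta,\delta]$. Then $0\le\chi\le1$ and $|\chi''|\le C\delta^{-2}$. Moreover, $\chi$ vanishes near $Z\cup\{0,T\}$ and equals one outside a subset of $[0,T]$ of measure at most $6\delta(K+1)$.

The integral $\int\chi''g$ is the sum of the jumps of $g'$, weighted by $\chi$. Hence
$$\sum_{\pi\notin\Lambda}w_\pi\ge\Big|\int\chi''g\Big|\ge\Big|\int\chi\phi''\Big|-C\varepsilon\delta^{-2}\ge\kappa-C\delta(K+1)-C\varepsilon\delta^{-2}.$$
We have $\varepsilon>0$ because $f$ is not piecewise affine. Choose $\delta^3=\varepsilon/(K+1)$. ∎

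### A.2 Proofs of the constructions

**Proof of Lemma 3.3.** Fix an integer $h\ge1$. A *block* is a map
$$v\mapsto\frac1h\sum_ia_i\,\sigma(\langle u_i,v\rangle)$$
between spaces of dimension $O(1)$, with $O(h)$ terms and $\|a_i\|,\|u_i\|=O(1)$. Blocks are positively homogeneous. A bounded number of blocks in parallel form a block. The identity is a block, by repeating $v=\sigma(v)-\sigma(-v)$ a total of $h$ times.

Let $g$ be continuous and piecewise linear on $[0,1]$, with $g(0),g'(0)=O(1)$ and with $O(h)$ slope jumps $J_i=O(1/h)$ at points $t_i$. Then $g$ is a block applied to $(t,1)$, because
$$g(t)=g(0)\,\sigma(1-t)+(g(0)+g'(0))\,\sigma(t)+\sum_iJ_i\,\sigma(t-t_i)\tag{6}$$
and the first two terms can be split into $h$ copies each.

*Step 1: one variable.* Let $\phi$ and its derivatives up to order $2L$ be bounded by one on $[0,1]$. We claim that some composition $G$ of $L$ blocks satisfies
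$$|G(t,1)-\phi(t)|\lesssim h^{-2L}\ \text{ on }[0,1],\qquad G(t,1)=\phi(t)\ \text{ for }t\in\{0,1\},$$
and that each coordinate of its first block has the form (6).

Let $I\phi$ be the piecewise linear interpolant at the points $i/h$. It has the form (6), which settles $L=1$. For $L\ge2$, write $t=(i+u)/h$ with $u\in[0,1]$ on the $i$-th cell. Taylor expansion at $i/h$ gives
$$\phi(t)-I\phi(t)=\sum_{\nu=2}^{2L-1}c_{i,\nu}(u^\nu-u)+O(h^{-2L}),\qquad|c_{i,\nu}|\le h^{-2}.\tag{7}$$
By induction, applied to a constant multiple of $u^\nu-u$, there is a composition $G_\nu$ of $L-1$ blocks with $G_\nu(u,1)=u^\nu-u+O(h^{-2L+2})$. Exactness at the endpoints and homogeneity give $G_\nu(0,c)=G_\nu(c,c)=0$ for all $c\ge0$.

Fix $\nu$, a parity and a sign. Call cell $i$ *active* if $i$ has that parity and $c_{i,\nu}$ has that sign. Define a continuous map $v:[0,1]\to\mathbb R^2$ as follows:

- on each closed active cell, $v=|c_{i,\nu}|(u,1)$;
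- at the multiples of $1/(2h)$ outside these cells, $v=0$;
- elsewhere, $v$ is linearly interpolated.

Its slopes are $O(1/h)$, so both coordinates have the form (6). On an active cell, $G_\nu(v)=|c_{i,\nu}|G_\nu(u,1)$. Elsewhere $v$ has the form $(0,c)$ or $(c,c)$, so $G_\nu(v)=0$.

Add these functions, with their signs, over all choices of $\nu$, parity and sign. Also add $I\phi$, carried through identity blocks. On cell $i$ the result is $I\phi+\sum_\nu c_{i,\nu}G_\nu(u,1)$, and (7) proves the claim.

*Step 2: ridge networks.* Let $t(x)$ be an affine map of the cube onto $[0,1]$, so that $\|\nabla t\|_1=1$. Then $G(t(x),1)$ is a network with $L$ hidden layers of width $O(h)$ and the following properties:

- the rows of $W_1$ are $\pm\nabla t$;
- the entries of $b_1$ are $O(1)$, and all other biases vanish;
- the entries of $W_2,\dots,W_{L+1}$ are $O(1/h)$;
- every weight matrix has rank $O(1)$.

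Multiply $f$ by a smooth cutoff equal to one on the cube, extend it periodically, and order its real Fourier series by frequency. This gives
$$f=\sum_{p\ge1}\lambda_p\,\phi_p(t_p(x)),$$
with $\phi_p$ and $t_p$ as above and $0\le\lambda_p=O_\beta(p^{-\beta})$ for every $\beta$.

For $p\le h$, approximate $\phi_p\circ t_p$ by a ridge network with parameter $h_p=\lceil h/p^2\rceil$. Multiply its matrices $W_2,\dots,W_L$ by $p^{-2}$ and its matrix $W_{L+1}$ by $\lambda_pp^{2L-2}$. This multiplies its output by $\lambda_p$. Side by side, these networks have width $O(h)$, entries $O(1/h)$ beyond the first layer, and uniform error
$$\lesssim\sum_{p\le h}\lambda_p(p^2/h)^{2L}+\sum_{p>h}\lambda_p\lesssim h^{-2L}.$$

*Step 3: equal row norms.* Choose $h\asymp H$ so that the width is at most $H/3$. If $H$ is too small for this, start from the empty network. Pad each hidden layer to width $H$ with *silent* neurons. In the first layer these are $\sigma(-x_1)$. In later layers they have zero bias and receive input only from silent neurons. All of them output zero on the cube.

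The rows of $W_2,\dots,W_L$ have $\ell_1$-norm at most a constant $C'$. Raise each norm to exactly $C'$ by spreading weight evenly over the silent neurons of the preceding layer, except the last. There are at least $H/6$ of these, so the new entries are $O(1/H)$. Finally, divide $W_2,\dots,W_L$ by $C'$ and multiply $W_{L+1}$ by $C'^{\,L-1}$. ∎

**Balanced modules.** Put
$$\rho(H)=(1+H/k)^{L/(2L+2)},\qquad a=\rho(H)^{-1/L}.$$
Rescale the layers of $\Phi_H$ by the factors $aH^{-1/2},a,\dots,a,a^{-L}H^{1/2}$, whose product is one. The hidden matrices then have Frobenius norm $O(a)$, and the output row has norm $O(a^{-L})$. Since $a\sqrt{1+H/k}=\rho(H)$, inequality (1) gives
$$\|W_\ell\|_{(k)}\lesssim\rho(H)\qquad\text{for all }\ell\le L+1.\tag{8}$$
The $\ell_1$-norms of the rows are $aH^{-1/2}$ in the first layer and $a$ in the other hidden layers. Both decrease with $H$. So balanced modules of increasing width, placed side by side, are magnitude-ranked. The same is true if we take $a=1$ instead, and then all Frobenius norms of a module are $O(1)$.

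**Proof of Lemma 3.4.** Let $M$ exceed by one all absolute pre-activations in layer $L$, over the cube and over all prunings. The neuron of rank $S_j$ in layer $L-1$ has only zero outgoing weights. Set its bias to $B$ and call its output $u_j$. Put $u_j=0$ if this neuron is pruned, and $u_{m+1}=0$.

To the pre-activation of every neuron of module $j$ in layer $L$, add
$$M\,(u_j/B-u_{j+1}/B-1).$$
As $B\to\infty$, the quotient $u_j/B$ tends uniformly to one if $S_j\le s$, and it is zero otherwise. So the added term tends to zero for the last complete module. It tends to $-M$ for every other module, which is thereby switched off.

The new weights are $\pm M/B$ and tend to zero. They increase the $\ell_1$-norms of the rows by $2M/B$ in modules $j<m$ and by $M/B$ in module $m$. This preserves their order. ∎

### A.3 Proof of Theorem 4.2

*Lower bound.* We show that every $(k,\tau)$-feasible network of error $\varepsilon\le c_0^2/4$ satisfies
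$$k^L\tau^{2L+2}\gtrsim\varepsilon^{-1/2}.\tag{9}$$
This holds for all $\tau>0$. Together with $\varepsilon\ge E_n$ and (4), it gives the lower bound. For larger $\varepsilon$ the lower bound is trivial, since we may assume $\tau\ge1$.

We use the batching argument of Candès et al. (2006). In each hidden layer, sort the rows by decreasing Euclidean norm and split them into batches of $k$. Let $B_{\ell,t}$ be the Frobenius norm of batch $t$ in layer $\ell$. Then $B_{\ell,t+1}$ is at most $k^{-1/2}$ times the sum of the row norms in batch $t$. By (1),
$$\sum_tB_{\ell,t}\le2\tau .$$

For a sequence of batches $\mathbf t=(t_1,\dots,t_L)$, let $W_\ell[t_\ell,t_{\ell-1}]$ and $W_{L+1}[\cdot,t_L]$ be the corresponding submatrices. With $0/0=0$, put
$$\xi_{\mathbf t}=\prod_{\ell=1}^LB_{\ell,t_\ell},\qquad\zeta_{\mathbf t}=\|W_{L+1}[\cdot,t_L]\|_2\prod_{\ell=2}^L\frac{\|W_\ell[t_\ell,t_{\ell-1}]\|_F}{B_{\ell,t_\ell}} .$$
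At most $dk^L$ paths pass through $\mathbf t$. By (2), their total weight is at most $\sqrt d\,\xi_{\mathbf t}\zeta_{\mathbf t}$. We have $\sum\xi_{\mathbf t}\le(2\tau)^L$. Summing over $t_1,t_2,\dots,t_L$ in this order gives $\sum\zeta_{\mathbf t}^2\le\tau^2$.

Let $N=c_0/(2\sqrt\varepsilon)\ge1$ and $M=\lfloor N/(dk^L)\rfloor$. Let $\Lambda$ contain the paths through the $M$ sequences with the largest $\xi_{\mathbf t}$, or all paths if there are fewer sequences. Then $|\Lambda|+1\le2N$, so (3) applies.

Each remaining $\xi_{\mathbf t}$ is at most $(2\tau)^L/(M+1)$. Their squares therefore sum to at most $(2\tau)^{2L}/(M+1)$. By Cauchy–Schwarz,
$$\frac\kappa2\le\frac{\sqrt d\,2^L\tau^{L+1}}{\sqrt{M+1}} .$$
Since $M+1\ge N/(dk^L)$, this proves (9).

*Upper bound.* Take a balanced module of width $H=\min\{n,\lceil ck\tau^{2+2/L}\rceil\}$ and pad it with zero neurons. Choose $c$ small and then $\tau$ large. Then $H\ge2$, and (8) shows feasibility. ∎

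### A.4 Proof of Theorem 4.1

**(a)** By (4), $\operatorname{err}(\theta^{[s]})\lesssim(\Gamma/s)^{2L}$ for $\Gamma\le s\le n$. So there is $c_1\in(0,1]$ such that (3) applies to $\theta^{[s]}$ whenever
$$|\Lambda|+1\le c_1(s/\Gamma)^L .$$

Put $Q=\lceil2dL\Gamma^L/c_1\rceil$, and let $s=Q^j\le n$ with $j\ge1$. Let $\Lambda$ consist of the paths of $\theta^{[s]}$ that visit, in at least one layer, a neuron of rank at most $s/Q$. Then
$$|\Lambda|+1\le2dLs^L/Q\le c_1(s/\Gamma)^L .$$
The paths outside $\Lambda$ are exactly those of the subnetwork with ranks in $(Q^{j-1},Q^j]$ in every hidden layer. By (3), this subnetwork has path norm at least $\kappa/2$. By (2) and the inequality of arithmetic and geometric means, its squared weights sum to $\gtrsim1$.

For different $j$, these subnetworks share no weights. Therefore
$$(L+1)\tau^2\ge\sum_\ell\|W_\ell\|_F^2\gtrsim\lfloor\log n/\log Q\rfloor .$$
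If $\Gamma_0$ is large, (3) also applies with $s=n$ and $\Lambda=\emptyset$, which gives $\tau\gtrsim1$. Since $\log Q\asymp\log\Gamma$, we obtain $\tau^2\gtrsim\log n/\log\Gamma$.

Finally, (9) applies to the unpruned network and gives $k^L\tau^{2L+2}\gtrsim(n/\Gamma)^L$. This is the second term of $R$.

**(b)** By Lemma 3.3 and (4), there is $C_1\ge2$ such that $\operatorname{err}(\Phi_H)<E_t$ whenever $t\ge1$ and $H\ge C_1t$. Take $\Gamma_0\ge16C_1^2$ and put $\gamma=\Gamma/(4C_1)$, so that $\gamma\ge\sqrt\Gamma\ge4$. Define
$$x_j=\gamma^{j-m}C_1n/\Gamma,\qquad H_j=\lceil x_j\rceil\qquad(1\le j\le m),$$
where $m$ is chosen so that $1<x_1\le\gamma$. Then $m\lesssim\log n/\log\Gamma$ and $S_j\le3x_j$. In particular, $S_1\le\Gamma$ and $S_m\le n$.

Apply Lemma 3.4 to balanced modules of widths $H_1,\dots,H_m$. The result is magnitude-ranked. Let $s\in[\Gamma,n]$, and let $j$ be the largest index with $S_j\le s$. If $j<m$, then $s<S_{j+1}\le3\gamma x_j$. If $j=m$, then $s\le n$. In both cases $H_j\ge C_1s/\Gamma$. For small $\eta$, the network therefore has overhead $\Gamma$.

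It remains to bound the radius. In each weight matrix, the modules with $H_j\le k$ occupy at most $3k$ rows and have total Frobenius norm $O(\sqrt m)$. By (1), they contribute $O(\sqrt m)$ to $\|\cdot\|_{(k)}$. By (8) and a geometric sum, the other modules contribute
$$\lesssim\sum_{j:\,H_j>k}\rho(H_j)\lesssim\rho(H_m).$$
The perturbation from Lemma 3.4 is arbitrarily small. Hence $\tau^2\lesssim m+\rho(H_m)^2\lesssim R$. ∎

### A.5 Proof of Theorem 4.3

Put $q=\lfloor\alpha/2\rfloor+1\le L$. We must show $\tau_*^{L+1}\asymp(\log\log n)^{(q+1)/2}$. By (1) and $k\ge\delta n$, we may work with Frobenius norms.

*Lower bound, Step 1: choosing $\Lambda$.* Give the neuron of rank $i$ the *height* $y(i)=1+\log i$. For $1\le Y\le1+\log n$, pruning to $s=\lfloor e^{Y-1}\rfloor$ keeps exactly the neurons of height at most $Y$. The resulting error is $O(e^{-\alpha Y})$.

Let $\Lambda$ consist of the surviving paths whose heights sum to at most $U=\alpha Y/2-\sqrt Y$. The ranks along such a path have product at most $e^U$, so
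$$|\Lambda|\le d\sum_{i_1,\dots,i_{L-1}\le s}\frac{e^U}{i_1\cdots i_{L-1}}\le d\,e^UY^{L-1}.$$
Thus (3) applies once $Y$ exceeds a constant $Y_0$. Call a path *counted at $Y$* if it survives and is not in $\Lambda$. For $Y\ge Y_0$, the counted paths have total weight at least $\kappa/2$.

*Step 2: averaging over $Y$.* Let $X$ range over the powers of two with $Y_0\le X\le(1+\log n)/2$. There are $m\asymp\log\log n$ of them. Consider a path with sorted heights $y_1\ge\dots\ge y_L$. We claim that the fraction of $Y\in[X,2X]$ at which it is counted is zero if $y_1>2X$, and $O(\sqrt{y_q/X})$ otherwise.

The first statement is clear. If $q=1$ and $Y_0$ is large, being counted implies $Ly_1\ge\alpha X/4$, which gives the second. If $q\ge2$, being counted implies
$$(q-1)Y\le\alpha Y/2<(q-1)y_1+Ly_q+\sqrt{2X}.$$
Hence $y_1\le Y\le y_1+Ly_q+\sqrt{2X}$. The claim follows because $1\le y_q\le2X$.

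Put $\omega_X(i)=(y(i)/(2X))^{1/(2q)}$ if $y(i)\le2X$, and $\omega_X(i)=0$ otherwise. Write $i_\ell(\pi)$ for the rank that $\pi$ visits in layer $\ell$. Averaging Step 1 over $Y\in[X,2X]$ gives
$$1\lesssim\sum_{\substack{J\subseteq\{1,\dots,L\}\\|J|=q}}\ \sum_\pi w_\pi\prod_{\ell\in J}\omega_X(i_\ell(\pi)).\tag{10}$$

*Step 3: choosing $X$.* Let $e_i$ be the sum of the squared incoming and outgoing weights of the neurons of rank $i$, over all hidden layers. Put $e(X)=\sum_i\omega_X(i)e_i$. For each $i$, the geometric sum $\sum_X\omega_X(i)$ is $O(1)$. Hence $\sum_Xe(X)\lesssim\tau^2$, and some $X$ has $e(X)\lesssim\tau^2/m$.

Fix this $X$ and a set $J$. For every $\ell\in J$ and every $i$, multiply row $i$ of $W_\ell$ and column $i$ of $W_{\ell+1}$ by $\sqrt{\omega_X(i)}\le1$. The inner sum in (10) is the path norm of the resulting network. At least $q+1$ matrices have been treated, and each of them now has squared Frobenius norm at most $e(X)$. All matrices still have Frobenius norm at most $\tau$. By (2) and (10),
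$$1\lesssim e(X)^{(q+1)/2}\,\tau^{L-q}\lesssim\tau^{L+1}m^{-(q+1)/2}.$$

*Upper bound.* Use modules with $q$ hidden layers, rescaled as in Appendix A.2 with $a=1$. Let $H_{j+1}=\lceil H_j^{2q/\alpha}\rceil$. Since $2q>\alpha$, we can fix a constant $H_1>d$ such that $H_{j+1}\ge2H_j$ for all $j$. Take the largest $m$ with $S_m\le n$. Then $m\lesssim\log\log n$.

If $S_j\le s<S_{j+1}$, then $s\lesssim H_j^{2q/\alpha}$, so module $j$ has error $O(H_j^{-2q})=O(s^{-\alpha})$. For $s<S_1$, the zero function has error $O(s^{-\alpha})$.

For $q\ge2$, Lemma 3.4 gives a network with these errors and with $q+1$ matrices of norm $O(\sqrt m)$. For $q=1$, first prepend a hidden layer whose first $d$ neurons copy the input and whose other rows are zero. Its neurons of ranks $S_j>d$ are unused, so the proof of Lemma 3.4 applies. The additional matrix has norm $\sqrt d$.

Append hidden layers until there are $L$ of them. In each, only the first neuron is used. It passes on the output plus a large constant, which the final bias subtracts. Each such layer adds a matrix of norm one. The resulting network is magnitude-ranked, and the product of its Frobenius norms is $O(m^{(q+1)/2})$. Rescaling the layers makes these norms equal. ∎

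### A.6 Remaining proofs

**Proof of Theorem 4.4.** Apply Lemma 3.2 to $\theta_j$ with $\Lambda=\Lambda_{j-1}$, and sum over $j$. The sets $\Lambda_j\setminus\Lambda_{j-1}$ are disjoint, so the inequality follows.

For sharpness, the network $g_h=h^{-1}\sum_{i=0}^{h-1}\sigma(x_1-i/h)$ has path norm one and approximates $x_1^2/2$ with error $O(1/h)$. Let $\theta_1=g_{h_1}$. To obtain $\theta_j$ from $\theta_{j-1}$, add $g_{h_j}$, and add a node with constant output one that feeds weight $-1$ into the neurons of $g_{h_{j-1}}$. This node lies on no path. Then $\theta_j$ computes $g_{h_j}$ and $P(\theta_m)=m$. If the $h_j$ grow fast enough, the sum is arbitrarily small.

For the last assertion, a path is determined by its set of edges. A network with $s$ edges therefore has $K\le\sum_i\binom si3^i=4^s$. Choose $0=s_0<s_1<\cdots$ such that
$$C\big((4^{s_{j-1}}+1)^2\varepsilon_{s_j}\big)^{1/3}\le\kappa/2 .$$
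Then $P(\theta)\ge\kappa m/2$ whenever $n\ge s_m$. ∎

**Proof of Proposition 4.5.** For bounded $n$ take the zero network. Otherwise use the ridge networks from Step 2 of the proof of Lemma 3.3, with $h\asymp n$, but rescale them differently. In network $p$, multiply $(W_1,b_1)$ by $h_p^{-1/2}$ and $W_{L+1}$ by $h_p^{1/2}$. Then multiply all its matrices, and $b_1$, by $\lambda_p^{1/(L+1)}$.

The sum of these networks has error $O(n^{-2L})$. Each of its matrices is a sum over $p$ of matrices of rank $O(1)$ and Frobenius norm $O(\lambda_p^{1/(L+1)})$. Hence all nuclear norms are $O(1)$. Similarly, $\|b_1\|_2=O(1)$.

By the Eckart–Young theorem, rank-$r$ truncation changes a matrix by no more than dropping the summands with $p>cr$, for a small constant $c$. This change is $O_\beta(r^{-\beta})$ in Frobenius norm. Replace the matrices one at a time. All norms stay bounded and $\sigma$ is 1-Lipschitz, so the output changes by $O_\beta(r^{-\beta})$ uniformly on the cube. ∎

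**Proof of Proposition 4.6.** In the proof of Theorem 4.1(b), rescale every layer of module $j$ by a further factor $2^{j-m}$ before applying Lemma 3.4, and keep the order of the neurons. By (8), the radius is
$$\lesssim\sum_j2^{j-m}\rho(H_j)\lesssim\rho(H_m).$$
When module $j$ is the last complete one, take $\mu_s=2^{(m-j)(L+1)}$. This restores its output, and $\mu_n=1$. Choosing $\eta$ small enough completes the proof. ∎
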